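# THE COST OF AN INDEFINITE LEADING BLOCK IN PRECONDITIONED SADDLE-POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider saddle-point systems whose leading block $A$ may be indefinite, while the block $C$ and the Schur complement $S=A+B^TC^{-1}B$ are positive definite. If solves with $C$ are exact, negative curvature in $A$ need not slow the iteration. We show that it must do so when $C$ is available only through products and a preconditioner. Let $\omega$ measure the negative curvature, and fix the quality of inexact preconditioners for $C$ and $S$. In exact arithmetic, and in the worst case over all dimensions, every method needs $c\log\omega-O(1)$ products with $C$ for each digit of accuracy, where $c$ is explicit. This holds even if the method is randomized, knows all the other matrices, and multiplies $C$ by blocks of vectors. A block method attains the bound up to the additive constant. The Bramble–Pasciak-like method of Dollar, Gould, Stoll, and Wathen needs at least a multiple of $\sqrt\omega$ products per digit when its leading block is the exact Schur complement. With the best scalar multiple of the Schur-complement preconditioner, it needs $c(\log\omega+\log\log\omega)+O(1)$ and so is optimal to leading order.

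**Key words.** saddle-point problems, indefinite leading block, preconditioning, conjugate gradients, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65Y20

## 1. Introduction

Newton steps for regularized constrained problems and for min-max problems lead to linear systems

$$Kz\equiv\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b\\g\end{bmatrix},\tag{1}$$

with symmetric $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$. Throughout, $C$ and $S=A+B^TC^{-1}B$ are positive definite. For a nonconvex problem $A$ has negative eigenvalues, and $S$ may be the small difference of two large matrices. Inequalities between symmetric matrices refer to the semidefinite order, $\|v\|_X^2=v^TXv$, and $T_j$ is the Chebyshev polynomial of degree $j$. Arithmetic is exact.

Forsgren, Gill, and Griffin [7] solve (1) by conjugate gradients (CG), using exact solves with $C$. Dollar, Gould, Stoll, and Wathen [5] adapt the method of Bramble and Pasciak [2] so that an approximation $C_0<C$ suffices. They apply CG to $P^{-1}K$ in the inner product defined by $H$, where $A_0>0$ and

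$$P=\begin{bmatrix}A_0&B^T\\0&-C_0\end{bmatrix},\qquad H=\begin{bmatrix}A_0&0\\0&C-C_0\end{bmatrix}.\tag{2}$$

Their analysis for definite $C$ takes $C_0$ to be a multiple of $C$, and they propose convergence with indefinite leading blocks as a topic for further study. We ask how fast this method, or any other, can be when $C_0$ is merely spectrally equivalent to $C$.

Eigenvalue bounds for Bramble–Pasciak preconditioning with general approximations are given in [22, 14, 9]. They require both $A$ and $C$ to be semidefinite. Indefinite leading blocks are treated in [8, 10], for particular families of preconditioners. Lower bounds for arbitrary methods are known for unstructured systems [13, 4] and for convex-concave problems [15]. The constructions closest to ours are those of Scaman et al. [17] and Li et al. [11]. They place inner chains, whose length is the square root of a condition number, between the links of an outer chain. In the related setting of decentralized optimization, a logarithmic overhead appears in the upper bounds of [21], and lower bounds under global conditioning are studied in [20].

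We use the idea of nested chains from [17, 11]. An indefinite $A$ allows the inner chains to be longer, because it can cancel the large diagonal part of $B^TC^{-1}B$ and leave only an exponentially small coupling. We determine how much longer they can be, and show that the resulting bound has the right constant.

Section 2 states the results. Section 3 proves the lower bound, section 4 gives methods that approach it, and section 5 analyzes (2).

## 2. Formulation and main results

For $\kappa,\mu>1$ and $\omega\ge0$, let $\mathcal K(\kappa,\mu,\omega)$ consist of all systems (1), of any dimensions, together with positive definite matrices $C_0$ and $S_0$ such that

$$C_0\le C\le\kappa C_0,\qquad S_0\le S\le\mu S_0,\qquad A\ge-\omega S_0.\tag{3}$$

A *method* is given $A,B,C_0,S_0,b,g$ and the three parameters. It may compute freely with these, and it may use random numbers. In one *step* it selects $p$ vectors and receives their products with $C$. The block size $p$ may depend on the parameters and the tolerance, but not on the dimensions.

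Let $k(\varepsilon)$ be the number of steps the method needs to ensure, for every member of the class and with probability at least $1/2$, that its output $\hat x$ satisfies

$$\|x-\hat x\|_S\le\varepsilon\,\big(\|x\|_S^2+\|g\|_{C_0^{-1}}^2\big)^{1/2}.\tag{4}$$

Its *cost* is $\limsup_{\varepsilon\to0}k(\varepsilon)/\log(1/\varepsilon)$. We write $W$ for the infimum of the cost over all methods, and $W_1$ for the infimum over methods with $p=1$. Thus $W\le W_1$. The model covers inner-outer iterations and the reformulations of [5], in any inner product, provided that they use $C$ only through products.

For $t>1$, the usual CG exponent is

$$\gamma(t)=\log\frac{\sqrt t+1}{\sqrt t-1}=2\operatorname{artanh}\frac1{\sqrt t}=2\operatorname{arsinh}\frac1{\sqrt{t-1}}.$$

We abbreviate $\gamma(\kappa)$ and $\gamma(\mu)$ to $\gamma_\kappa$ and $\gamma_\mu$. Note that $\cosh\gamma(t)=(t+1)/(t-1)$. Convexity of artanh and concavity of arsinh give

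$$\gamma(ct)\le\gamma(t)/\sqrt c\le\gamma(1+c(t-1))\qquad(c\ge1).\tag{5}$$

Negative curvature enters through

$$L=2\operatorname{arsinh}\sqrt{\frac{\omega+1}{\mu-1}},\qquad\mu_*=1+(\kappa-1)(\omega+1).$$

The conditions $\mu\le\mu_*$ and $L\ge\gamma_\kappa$ are equivalent.

**Theorem 2.1.** *For the class $\mathcal K(\kappa,\mu,\omega)$ the following hold.*

- *If $\mu\ge\mu_*$, then $W=W_1=1/\gamma(\mu_*)$.*
- *If $\mu\le\mu_*$, then*

$$\frac1{\gamma_\mu}\left\lfloor\frac L{\gamma_\kappa}\right\rfloor\le W\le\frac{\min\{L+\log2,\ \sqrt2\,L\}}{\gamma_\kappa\gamma_\mu},\qquad W_1\le\frac{11L}{\gamma_\kappa\gamma_\mu}.\tag{6}$$

*In particular, $W=(\log\omega+O(1))/(\gamma_\kappa\gamma_\mu)$ as $\omega\to\infty$ with $\kappa$ and $\mu$ fixed.*

Hence no method converges at a rate independent of $\omega$, however close the fixed values of $\kappa$ and $\mu$ are to one.

Let $W_{\rm BP}(A_0)$ be the cost of CG with (2), started from zero, on the members of the class with $C_0<C$. Each iteration needs one product of $C$ with a vector.

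**Theorem 2.2.** *If $A_0=S$ or $A_0=A+B^TC_0^{-1}B$, then*

$$W_{\rm BP}(A_0)\ge\tfrac12\sqrt{(1-1/\kappa)\,\omega}.\tag{7}$$

*If $A_0=sS_0$, where the scalar $s$ depends only on $\kappa,\mu,\omega$, then as $\omega\to\infty$ with $\kappa$ and $\mu$ fixed,*

$$\inf_{s>0}W_{\rm BP}(sS_0)=\frac{\log\omega+\log\log\omega+O(1)}{\gamma_\kappa\gamma_\mu}.\tag{8}$$

*This value is attained, up to the $O(1)$ term, by an $s$ of order $\omega\log\omega$.*

The second choice in (7) is the choice $A_0=G+B^TC_0^{-1}B$ of [5], with their approximation $G$ equal to $A$. A large overestimate of $S$ is therefore far better in the worst case than an accurate approximation.

For example, let $\kappa=\mu=9$ and $\omega+1=2^{21}$. With exact solves with $C$, CG on $S$ asymptotically halves the error in each iteration. Without them, the optimal number of block products per halving lies between $20$ and $21.01$. The choices in (7) need more than $470$ iterations per halving.

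## 3. A lower bound for all methods

Both levels of the construction use the same matrix. Index the coordinates of $\mathbb R^{2N}$ modulo $2N$, let $|i|\in\{0,\dots,N\}$ be the cyclic distance from $i$ to $0$, and let $Z$ be the cyclic shift. Put

$$R_N(t)=\frac{t+1}2I-\frac{t-1}4(Z+Z^T).$$

**Lemma 3.1.** *For $N\ge1$ and $t>1$, the matrix $R=R_N(t)$ satisfies $I\le R\le tI$ and*

$$(R^{-1})_{00}=(R^{-1})_{NN}=\cosh(N\gamma(t))\,(R^{-1})_{N0}>0.$$

*Proof.* The bounds follow from $\|Z+Z^T\|\le2$. The vector with entries $w_i=\cosh((N-|i|)\gamma(t))$ satisfies $(Rw)_i=0$ for $i\ne0$. It is therefore a multiple of $R^{-1}e_0$. The diagonal entries of the circulant $R^{-1}$ are equal and positive. ∎

Take integers $r,N\ge1$ with $N\gamma_\kappa\le L$, and let $\varphi=(R_N(\kappa)^{-1})_{N0}$. Define $V\in\mathbb R^{4rN\times2r}$, which has orthonormal columns, by

$$Ve_j=(e_j\otimes e_0-e_{j-1}\otimes e_N)/\sqrt2\qquad(j\bmod 2r).$$

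Set

$$C^\circ=I_{2r}\otimes R_N(\kappa),\qquad B^\circ=\sqrt{\frac{\mu-1}{2\varphi}}\;V,\qquad A^\circ=-\omega_NI,$$

where $\omega_N=(\mu-1)\sinh^2(N\gamma_\kappa/2)-1$. The condition on $N$ says exactly that $\omega_N\le\omega$. By Lemma 3.1,

$$B^{\circ T}(C^\circ)^{-1}B^\circ=\frac{\mu-1}2\cosh(N\gamma_\kappa)I-\frac{\mu-1}4(Z+Z^T),$$

with $Z$ now of order $2r$. Adding $A^\circ$ gives the Schur complement

$$S^\circ=R_r(\mu).$$

Thus (3) holds with $C_0=I$ and $S_0=I$.

Give $e_j\otimes e_i$ the position $jN+|i|$ modulo $2rN$. Its *level* is the cyclic distance of this position from $0$. Let $\mathcal E_k$ be the span of the coordinate vectors of level at most $k$. Multiplication by $C^\circ$ changes levels by at most one, and both coordinates in $Ve_j$ have position $jN$. Hence

$$Ve_0\in\mathcal E_0,\qquad C^\circ\mathcal E_k\subset\mathcal E_{k+1},\qquad VV^T\mathcal E_k\subset\mathcal E_k,\qquad Ve_r\perp\mathcal E_k\ \text{ for }k<rN.\tag{9}$$

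A Krylov method with right-hand side $b=e_0$, $g=0$ therefore needs $rN$ products to reach the coordinate $x_r$.

To cover arbitrary methods, we take $D$ copies of this system and rotate them without changing the known matrices. Let $O$ be uniformly distributed on the group of orthogonal matrices that commute with $VV^T\otimes I_D$. Then $O_1=(V\otimes I)^TO(V\otimes I)$ is orthogonal. For a fixed unit vector $u\in\mathbb R^D$, put

$$A=A^\circ\otimes I,\quad B=B^\circ\otimes I,\quad C=O^T(C^\circ\otimes I)O,\quad b=O_1^T(e_0\otimes u),\quad g=0,\tag{10}$$

with $C_0=I$ and $S_0=I$. Since $OB=BO_1$, we have $S=O_1^T(S^\circ\otimes I)O_1$, so every system (10) belongs to the class. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Suppose that a method with block size $p$ takes $k<rN$ steps on (10). The run can be coupled with $4rN(2pk+1)$ independent standard Gaussian vectors in $\mathbb R^D$, with span $\mathcal Y$, so that almost surely*

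$$O_1\hat x\perp e_r\otimes v\qquad\text{for all }v\perp\mathcal Y.$$

**Theorem 3.3.** *Let $r,N\ge1$ be integers with $N\gamma_\kappa\le L$, and let $0<\delta<1$. For every method that takes fewer than $rN$ steps, there is a member of $\mathcal K(\kappa,\mu,\omega)$ with $g=0$ on which, with probability at least $1-\delta$,*

$$\|x-\hat x\|_S\ge\frac{1-\delta}{\cosh(r\gamma_\mu)}\,\|x\|_S.$$

*Proof.* Use (10), and let $u'$ be the projection of $u$ onto $\mathcal Y^\perp$. With $x^\circ=(S^\circ)^{-1}e_0$ we have $O_1x=x^\circ\otimes u$ and $\|x\|_S^2=x_0^\circ$. By Lemma 3.1, the $(r,r)$ entry of $(S^\circ)^{-1}$ is also $x^\circ_0$. Lemma 3.2 and the Cauchy–Schwarz inequality give

$$x_r^\circ\|u'\|^2=(e_r\otimes u')^TO_1(x-\hat x)\le\sqrt{x_0^\circ}\,\|u'\|\,\|x-\hat x\|_S.$$

Since $x_0^\circ=\cosh(r\gamma_\mu)x_r^\circ$, the relative error is at least $\|u'\|/\cosh(r\gamma_\mu)$.

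The law of $\mathcal Y$ is rotation invariant, so $\mathbb E(1-\|u'\|^2)\le4rN(2pk+1)/D$. Choose $D$ to make this at most $\delta^2$. By Markov's inequality, $\|u'\|\ge1-\delta$ with probability at least $1-\delta$. Averaging over $O$ shows that some fixed $O$ has the stated property. ∎

For $r=\lfloor\log(1/\varepsilon)/\gamma_\mu\rfloor\ge1$ we have $1/\cosh(r\gamma_\mu)>\varepsilon$. Taking $\delta$ small, we find that every method satisfies

$$k(\varepsilon)\ge\left\lfloor\frac L{\gamma_\kappa}\right\rfloor\left\lfloor\frac{\log(1/\varepsilon)}{\gamma_\mu}\right\rfloor\qquad(0<\varepsilon<1).$$

This proves the lower bound in (6). If $\mu\ge\mu_*$, the class contains $\mathcal K(\kappa,\mu_*,\omega)$, for which $L=\gamma_\kappa$. Hence $W\ge1/\gamma(\mu_*)$ in that case.

## 4. Approaching the lower bound

### 4.1. A block method

We embed $C^{-1}$ in an analytic family of matrices with positive real part. Products of Cayley transforms, familiar from the ADI method [19], are contractions on the whole family. Their Taylor series can therefore be truncated without amplifying the error.

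**Theorem 4.1.** *For all $\kappa,\mu>1$ and $\omega\ge0$,*

$$W\le\frac{L'}{\gamma_\kappa\gamma_\mu},\qquad\text{where}\quad L'=2\operatorname{arsinh}\sqrt{\frac{2(\omega+1)}{\mu-1}}\le\min\{L+\log2,\ \sqrt2\,L\}.$$

*Proof.* For $c\ge1$ and $v\ge0$, $\operatorname{arsinh}(cv)$ is at most both $\operatorname{arsinh}v+\log c$ and $c\operatorname{arsinh}v$. This gives the bound on $L'$. After a change of variables we may assume that $C_0=I$ and $S_0=I$.

Call a power series *graded* if its $j$th coefficient is a finite sum of products of known matrices or vectors with at most $j$ factors $C$. Sums and products of graded series are graded. So is the inverse of one whose constant term is invertible. The first $k+1$ coefficients of a vector-valued graded series can be computed in $k$ steps, by evaluating all the products side by side. For the series below, the number of products does not depend on the dimensions.

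*The analytic family.* Write $C=\frac{\kappa+1}2I-\frac{\kappa-1}2X$, so that $\|X\|\le1$, and put $q=e^{-\gamma_\kappa}$. For $|w|<1$ define

$$\Phi(w)=(1-w^2)\big((1+w^2)I-2wX\big)^{-1}=I+2\sum_{j\ge1}w^jT_j(X).$$

Then $\Phi(q)=\sqrt\kappa\,C^{-1}$. The matrix $\Phi(w)$ is normal. An eigenvalue $\cos\phi$ of $X$ gives as an eigenvalue of $\Phi(w)$ the mean of the two numbers $(1+we^{\pm i\phi})/(1-we^{\pm i\phi})$, which have positive real part. The series

$$F(w)=A+\omega I+\kappa^{-1/2}B^T\Phi(w)B,\qquad f(w)=b+\kappa^{-1/2}B^T\Phi(w)g$$

are therefore graded and satisfy

$$F(w)+F(w)^*\ge0,\qquad F(q)=S+\omega I,\qquad f(q)=Sx.$$

It follows that for $a>0$,

$$\|(aI+F(w))^{-1}\|\le1/a,\qquad\|(aI-F(w))(aI+F(w))^{-1}\|\le1.\tag{11}$$

*A rational function.* The map $\ell(t)=(2\omega+\mu+1-2t)/(\mu-1)$ takes $[\omega+1,\omega+\mu]$ onto $[-1,1]$. Also $\ell(\omega)=\cosh\gamma_\mu$ and $\ell(-\omega-1)=\cosh L'$. Let $a_1,\dots,a_\nu>0$ be the zeros of $T_\nu\circ\ell$, and put

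$$\rho(t)=\frac{T_\nu(\ell(t))}{T_\nu(\ell(-t))}=\prod_{i=1}^\nu\frac{a_i-t}{a_i+t},\qquad\delta=\frac1{\cosh(\nu L')}.$$

The denominator increases for $t\ge0$, so

$$\|\rho(F(q))\|\le\delta,\qquad\rho(\omega)\ge\delta\cosh(\nu\gamma_\mu).\tag{12}$$

By (11) and Cauchy's estimate, the graded series $\rho(F(w))=\sum_jw^jY_j$ has $\|Y_j\|\le1$.

*Regrouping the series.* Fix $0<\eta<\gamma_\mu/L'$. Since $\gamma_\mu\le L<L'$, we have $\eta<1$. Choose the integer $d$ with $q^{d+1}<\delta\le q^d$, and let

$$\widehat Y(\zeta)=\zeta^d\sum_{j\le d}q^jY_j+\sum_{j>d}(q\zeta)^jY_j.$$

This series is graded, and $\widehat Y(1)=\rho(F(q))$. By (12), the first sum has norm at most $\delta+q^{d+1}/(1-q)$. For $|\zeta|\le q^{-\eta}$ we thus obtain

$$\|\widehat Y(\zeta)\|\le\frac{3\delta^{1-\eta}}{1-q^{1-\eta}},\qquad\frac{\|\widehat Y(\zeta)\|}{\rho(\omega)}\le\frac3{1-q^{1-\eta}}\cdot\frac{\cosh^\eta(\nu L')}{\cosh(\nu\gamma_\mu)}.$$

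As $\eta L'<\gamma_\mu$, we can fix $\nu$ so that the last expression is at most $1/2$.

*The approximation.* The function $\psi(t)=(1-\rho(t)/\rho(\omega))/(t-\omega)$ is a linear combination of the functions $1/(a_i+t)$. Hence

$$x(\zeta)=\big(I-\widehat Y(\zeta)/\rho(\omega)\big)^{-1}\psi(F(q\zeta))\,f(q\zeta)$$

is graded and analytic for $|\zeta|\le q^{-\eta}$. Moreover $x(1)=(F(q)-\omega I)^{-1}f(q)=x$.

We have $\|f(q)\|\le\sqrt\mu\,\|x\|_S$, $\|B\|^2\le\kappa(\omega+\mu)$, and $\|\Phi(w)\|\le2/(1-|w|)$. Together with (11), these bound $\|x(\zeta)\|$ on the disc by $c(\|x\|_S+\|g\|)$, where $c$ depends only on $\kappa,\mu,\omega,\eta$. The Taylor polynomial of degree $k$, evaluated at $\zeta=1$, therefore satisfies (4) with $\varepsilon=O(q^{\eta k})$. So $W\le1/(\eta\gamma_\kappa)$, and we let $\eta$ increase to $\gamma_\mu/L'$. ∎

This method serves to show that Theorem 3.3 is nearly exact. It uses wide blocks and solves with matrices formed from $A$ and $B$, and we do not propose it for computation.

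### 4.2. A constraint preconditioner

Here and in section 5 we assume that $C_0<C$. This is harmless for bounds on $W_1$: we may multiply $C_0$ by a factor just below one, and the bounds of Theorems 4.2 and 5.2 are continuous in $\kappa$.

**Theorem 4.2.** *For all $\kappa,\mu>1$ and $\omega\ge0$, we have $W_1\le1/\gamma(\mu_*)$.*

*Proof.* Following the idea of Schöberl and Zulehner [18], let $s>0$ and

$$M=\begin{bmatrix}A+sS_0&B^T\\B&-C_0\end{bmatrix},\qquad Q=M-K=\begin{bmatrix}sS_0&0\\0&C-C_0\end{bmatrix}>0.$$

The matrix $M$ is nonsingular, since $A+sS_0+B^TC_0^{-1}B>0$. Also $QM^{-1}K=K-KM^{-1}K$ is symmetric. Thus each eigenvalue $\lambda$ of $M^{-1}K$ is real and differs from $0$ and $1$. The matrix $K-tQ$ is singular for $t=\lambda/(1-\lambda)$.

Put $\delta=1-1/\kappa$ and $C_t=C+t(C-C_0)$. When $C_t>0$, singularity of $K-tQ$ is equivalent to that of $A+B^TC_t^{-1}B-tsS_0$. If $-1/\delta<t\le0$, then $0<C_t\le C$ and this matrix is positive definite. If $t>0$, then $0<C_t\le(1+t\delta)C$ and

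$$A+B^TC_t^{-1}B\ge\frac{S+t\delta A}{1+t\delta}\ge\frac{1-t\delta\omega}{1+t\delta}\,S_0.$$

Singularity then forces $v=1/t$ to satisfy $v(v-\delta\omega)\le s(v+\delta)$. Since $1/\lambda=1+1/t$, we conclude that

$$1-\delta\le1/\lambda\le1+\delta\omega+o(1)\qquad(s\to0).$$

The ratio of these bounds tends to $\mu_*$.

Apply CG to $M^{-1}K$ in the $Q$ inner product. We have $\|x-\hat x\|_S^2\le(\mu/s)\|z-\hat z\|_Q^2$, and

$$\|z\|_Q^2\le s\|x\|_S^2+\|y\|_C^2,\qquad\|y\|_C\le\sqrt{1+\omega}\,\|x\|_S+\|g\|_{C_0^{-1}}.$$

For fixed $s$, the standard CG bound therefore yields (4) with only a constant extra factor. The cost is at most $1/\gamma(\mu_*+o(1))$, and we let $s\to0$. ∎

This completes the first part of Theorem 2.1.

## 5. The Bramble–Pasciak-like method

It is shown in [5] that $HP^{-1}K=K+K\operatorname{diag}(0,C_0^{-1})K$. For any vector $z$ with blocks $x$ and $y$, this gives

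$$z^THP^{-1}Kz=\|x\|_S^2+(Bx-Cy)^T(C_0^{-1}-C^{-1})(Bx-Cy).$$

Thus $P^{-1}K$ has positive eigenvalues, and CG minimizes this form of the error. At the solution $Bx-Cy=g$. It follows that the $k$th iterate satisfies (4) with

$$\varepsilon=\min_{\deg\pi\le k,\ \pi(0)=1}\ \max_{\lambda\in\sigma(P^{-1}K)}|\pi(\lambda)|.\tag{13}$$

### 5.1. A large leading block

Enlarging $A_0$ opens a gap in the spectrum.

**Theorem 5.1.** *Let (3) hold with $C_0<C$, and let $A_0=sS_0$ with $s>\mu$. Then*

$$\sigma(P^{-1}K)\subset\left[\frac1{s+\omega+1},\ \frac\mu s\right]\cup\left[1,\ \kappa+\frac{(\kappa-1)(\omega+\mu)}{s-\mu}\right].$$

*Proof.* We may take $C_0=I$. Let $\lambda\notin[1,\kappa]$ be an eigenvalue. Its eigenvector has $y=(C-\lambda I)^{-1}Bx$, so $x\ne0$. With the normalization $x^TS_0x=1$,

$$\lambda s=x^TAx+(1-\lambda)x^TB^T(C-\lambda I)^{-1}Bx.$$

For each eigenvalue $t$ of $C$ we have

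$$\frac{1-\lambda}{t-\lambda}=\frac1t\left(1+\lambda\frac{t-1}{\lambda-t}\right).$$

Hence $\lambda s=a+\lambda\phi\xi$. Here $a=x^TSx\in[1,\mu]$, $\xi=x^TB^TC^{-1}Bx\in[0,a+\omega]$, and $\phi$ is a weighted mean of the numbers $(t-1)/(\lambda-t)$.

If $\lambda<1$, then $-1\le\phi\le0$, so $a/(s+a+\omega)\le\lambda\le a/s$. If $\lambda>\kappa$, then $0\le\phi\le(\kappa-1)/(\lambda-\kappa)$, so $s\le\mu+(\omega+\mu)(\kappa-1)/(\lambda-\kappa)$. These inequalities give the two intervals. ∎

We exploit the gap by the classical device of damping one part of the spectrum with a separate polynomial factor; see, for example, [1].

**Theorem 5.2.** *Let $\theta>0$, $\tau=(\omega+\mu)/(\mu-1)$, and $s=\mu(1+\theta\tau)$. Then*

$$W_{\rm BP}(sS_0)\le\frac{1+1/\theta}{\gamma_\kappa\gamma_\mu}\left(\log\frac{4s}{\mu-1}+2+3\gamma_\kappa\right).\tag{14}$$

*Proof.* Put $\kappa'=\kappa+(\kappa-1)/\theta$, $\mu'=\mu+(\mu-1)/\theta$, $\beta=\mu/s$, and $\alpha=\beta/\mu'$. By Theorem 5.1 the spectrum lies in $[\alpha,\beta]\cup[1,\kappa']$. Note that $\beta-\alpha\ge(\mu-1)/s$.

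Let $j=\lceil\sqrt{\kappa'}\rceil$, and define the polynomial $\psi_1$ of degree $j-1$ by

$$\psi_1(\kappa'\sin^2\phi)=\frac{\sin^2j\phi}{j^2\sin^2\phi}.$$

Then $\psi_1(0)=1$ and $0\le\psi_1(\lambda)\le\min\{1,1/\lambda\}$ on $(0,\kappa']$. Let $\psi_2$ be the Chebyshev polynomial for $[1,\kappa']$, normalized by $\psi_2(0)=1$, of degree

$$d=\left\lceil\frac{\log(4s/(\mu-1))}{\gamma(\kappa')}\right\rceil.$$

Then $|\psi_2|\le1$ on $[0,1]$, and $|\psi_2|\le2e^{-d\gamma(\kappa')}\le(\beta-\alpha)/2$ on $[1,\kappa']$.

With $c=(\alpha+\beta)/2$, the polynomial

$$\chi(\lambda)=c+(\lambda-c)\psi_1(\lambda)\psi_2(\lambda)$$

has degree $j+d$, vanishes at $0$, and maps both intervals into $[\alpha,\beta]$. Composing it with the Chebyshev polynomials for $[\alpha,\beta]$ shows that (13) is at most $2\exp(-\lfloor k/(j+d)\rfloor\gamma(\mu'))$. So the cost is at most $(j+d)/\gamma(\mu')$.

Since $\sqrt{\kappa'}=\coth(\gamma(\kappa')/2)\le1+2/\gamma(\kappa')$, we have

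$$(j+d)\,\gamma(\kappa')\le\log\frac{4s}{\mu-1}+2+3\gamma_\kappa.$$

Finally, (5) gives $\gamma(\kappa')\gamma(\mu')\ge\gamma_\kappa\gamma_\mu/(1+1/\theta)$. ∎

The choice $\theta=\log\omega$ proves the upper bound in (8). Each iteration needs one solve with $S_0$ and one with $C_0$, and there is no inner iteration.

*Completion of the proof of Theorem 2.1.* It remains to bound $W_1$ when $L\ge\gamma_\kappa$. If $L\ge6$, take $\theta=1$. Since $\tau=\cosh^2(L/2)$, we have $4s/(\mu-1)\le8\tau^2\le e^{2L}$. Then (14) gives

$$\gamma_\kappa\gamma_\mu W_1\le2(2L+L/3+3L)<11L.$$

If $L\le6$, Theorem 4.2 and (5) give

$$\gamma_\mu W_1\le\sqrt{\frac{\mu_*-1}{\mu-1}}=\frac{\sinh(L/2)}{\sinh(\gamma_\kappa/2)}\le\frac{4L}{\gamma_\kappa}.\qquad∎$$

### 5.2. The limits of scaling

For a finite union $E$ of compact intervals, let $\mathcal G_E$ be the Green's function of $\mathbb C\setminus E$ with pole at infinity. The Bernstein–Walsh inequality states that

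$$|\pi(0)|\le e^{k\mathcal G_E(0)}\max_E|\pi|$$

for polynomials $\pi$ of degree at most $k$. The value $\mathcal G_E(0)$ depends continuously on the endpoints, and $\mathcal G_{[\alpha,\beta]}(0)=\gamma(\beta/\alpha)$ for $0<\alpha<\beta$; see [16, 6]. We need one estimate for two intervals, which is proved in Appendix A.

**Lemma 5.3.** *Fix $\kappa,\mu>1$, and let $E=[\beta/t,\beta]\cup[1,\kappa]$. As $\beta\to0$, uniformly in $t\ge\mu$,*

$$\mathcal G_E(0)=\frac{\gamma_\kappa\,\gamma(t)}{\log(1/\beta)+O(1)}+O(\beta).$$

*Proof of the lower bounds in Theorem 2.2.* Put $\omega'=(1-1/\kappa)\omega$, which we may assume positive. Consider the systems with $n=m=1$ and

$$C_0=S_0=1,\qquad A=-\omega,\qquad C=t\in(1,\kappa],\qquad B=\sqrt{t(\omega+a)},\qquad a\in[1,\mu].$$

They have $S=a$ and belong to the class. The eigenvalues $\lambda_\pm$ of $P^{-1}K$ solve

$$A_0\lambda^2-\big(t(A_0+a)+(t-1)\omega\big)\lambda+ta=0.$$

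The left side is negative at $\lambda=1$ and at $\lambda=t$, so $\lambda_-<1<t<\lambda_+$. The sum of the reciprocals of the roots then shows that

$$\lambda_-<\frac1{A_0+\omega'}\qquad\text{when }t=\kappa,\ a=1.\tag{15}$$

At $t=1$ the roots are $1$ and $a/A_0$.

*From eigenvalues to cost.* Suppose that $1\notin E$ and that every point of $E$ is an eigenvalue of one of these systems. Given $k$, choose $\lambda_0,\dots,\lambda_k\in E$ to maximize the modulus of their Vandermonde determinant. Lagrange interpolation gives $\max_E|\pi|\le(k+1)\max_i|\pi(\lambda_i)|$ whenever $\deg\pi\le k$.

Form the direct sum of the corresponding systems. Choose the right-hand side so that the solution consists of their eigenvectors, scaled to have $x_i=1$. The eigenvalue equations give

$$g_i=-\lambda_iy_i,\qquad|y_i|=\frac{\omega+\lambda_iA_0}{B\,|\lambda_i-1|},$$

and these are bounded independently of $k$. After $k$ iterations the error in $x_i$ is $\pi(\lambda_i)$, for some $\pi$ with $\deg\pi\le k$ and $\pi(0)=1$. So (4) requires $\varepsilon\ge c\,(k+1)^{-3/2}e^{-k\mathcal G_E(0)}$, with $c>0$ independent of $k$. Therefore

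$$W_{\rm BP}(A_0)\ge1/\mathcal G_E(0).\tag{16}$$

By continuity, (16) still holds if only the interior points of $E$ are such eigenvalues.

*Proof of (7).* Take $a=1$. For both choices, $A_0\ge1$ and $A_0\to1$ as $t\to1$. By (15) and continuity, $\lambda_-$ takes every value in $[1/(1+\omega'),1)$. Thus (16) gives $W_{\rm BP}\ge1/\gamma(1+\omega')\ge\frac12\sqrt{\omega'}$.

*Proof of (8).* Let $A_0=s$, and let $\omega$ be large. With $a=1$, the root $\lambda_-$ covers $[1/(s+\omega'),\min\{1,1/s\})$. If $s\le\omega/\log^3\omega$, then (16) gives a cost of order at least $\log^{3/2}\omega$, which suffices.

Now let $s>\omega/\log^3\omega$. As $t$ and $a$ vary, the roots cover the interior of

$$E=[1/(s+\omega'),\ \mu/s]\cup[1,\kappa].$$

Put $v=\omega'/s\le\log^3\omega$. The endpoints of the first interval have ratio $\mu(1+v)$. Lemma 5.3, (5), and (16) yield, uniformly in $s$,

$$\gamma_\kappa\gamma_\mu W_{\rm BP}(sS_0)\ge\big(\log\omega-\log v-O(1)\big)\sqrt{1+v}-o(1).$$

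The term $O(\beta)$ in the lemma contributes $O((1+v)s^{-1}\log^2s)=o(1)$ here.

If $v\ge1$, the right side is at least $(\sqrt2-o(1))\log\omega$. If $v<1$, then $\sqrt{1+v}\ge1+v/3$. With $w=v\log\omega$, the right side is then at least

$$\log\omega+\log\log\omega+(w/3-\log w)-O(1).$$

Since $w/3-\log w$ is bounded below, the proof is complete. ∎

By (15), the worst-case ratio of the extreme eigenvalues exceeds $(\kappa-1)\omega$ for every scaling. An analysis based on that ratio alone cannot give a cost below order $\sqrt\omega$.

## 6. Conclusions

When $C$ and $S$ are positive definite and $C$ is accessible only through products, the quality of the preconditioners does not determine the attainable rate. Negative curvature in $A$ multiplies the worst-case cost of every digit by a logarithm. For fixed $\kappa$ and $\mu$, we have found the optimal cost among block methods up to an additive constant. The Bramble–Pasciak-like method of [5] attains it to leading order once $A_0$ is made sufficiently large. For the best scalar multiple of $S_0$, its excess cost is $(\log\log\omega+O(1))/(\gamma_\kappa\gamma_\mu)$.

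We have not determined the exact value of $W$ when $\mu<\mu_*$, nor whether a method using single vectors can avoid the $\log\log\omega$ term. Singular $C$ and rounding errors lie outside this analysis.

## Appendix A. Proofs

*Proof of Lemma 3.2.* We reveal $O$ only as it is needed, as in [12]. Related reductions are used for lower bounds in [3, 4, 15].

Let $\mathcal X_1$ and $\mathcal X_2$ be the range and nullspace of $VV^T\otimes I$. The restrictions of $O$ to these spaces are independent and uniformly distributed. The run can be simulated by *forward* evaluations $v\mapsto Ov$ and *backward* evaluations $v\mapsto O^Tv$, each with $v$ in $\mathcal X_1$ or $\mathcal X_2$, as follows.

- One backward evaluation, at $Ve_0\otimes u$, produces $b$.
- In each step, we split all $p$ vectors into their two components and evaluate these forward. We then multiply by $C^\circ\otimes I$, split again, and evaluate backward.
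- At the end, we evaluate $(V\otimes I)\hat x$ forward.

There are at most $J=2pk+1$ forward evaluations.

At any stage, let $\mathcal U$ be the span of the results of forward evaluations and the arguments of backward ones. It is the sum of its intersections with $\mathcal X_1$ and $\mathcal X_2$. Condition on the method's random numbers and on all evaluations so far. By invariance of the uniform measure and induction, $O$ is then uniform among the members of the group that agree with those evaluations.

A forward evaluation in $\mathcal X_i$ therefore either leaves $\mathcal U$ unchanged or adds a uniformly distributed direction in $\mathcal X_i\cap\mathcal U^\perp$. We may generate this direction by projecting a fresh standard Gaussian vector onto that space. Draw $J$ independent such vectors in $\mathbb R^{4rN}\otimes\mathbb R^D$ in advance. Regard each as a $4rN\times D$ array, and let $\mathcal Y$ be the span of all their rows. Put

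$$\mathcal L_j=\mathcal E_j\otimes u+\mathbb R^{4rN}\otimes\mathcal Y.$$

By (9), $\mathcal L_j$ is invariant under $VV^T\otimes I$, and $C^\circ\otimes I$ maps it into $\mathcal L_{j+1}$.

Initially $\mathcal U\subset\mathcal L_0$. A direction added by a forward evaluation is the $\mathcal X_i$ component of one of the Gaussian vectors, minus an element of $\mathcal U$. That component lies in $\mathbb R^{4rN}\otimes\mathcal Y$. Forward evaluations thus preserve the inclusion $\mathcal U\subset\mathcal L_j$, and by induction $\mathcal U\subset\mathcal L_j$ after $j$ steps.

The last evaluation gives $(V\otimes I)O_1\hat x\in\mathcal L_k$. If $v\perp\mathcal Y$, then $Ve_r\otimes v$ is orthogonal to $\mathcal L_k$ by (9), and the lemma follows. ∎

*Proof of Lemma 5.3.* Write $I_1=[\beta/t,\beta]$ and $I_2=[1,\kappa]$. Let $\Gamma(\zeta,\xi)$ be the Green's function of the complement of $I_2$ in the Riemann sphere, with pole at $\xi$. Both $\Gamma(\zeta,\xi)+\log|\zeta-\xi|$ and $\mathcal G_{I_2}(\zeta)$ are smooth near the origin. So for $\zeta,\xi\in[0,\beta]$,

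$$\Gamma(\zeta,\xi)=-\log|\zeta-\xi|+c_0+O(\beta),\qquad\mathcal G_{I_2}(\zeta)=\gamma_\kappa+O(\beta),$$

where $c_0$ depends only on $\kappa$.

The arcsine probability measure $\nu$ on $I_1$ satisfies

$$\int\log|\zeta-\xi|\,d\nu(\xi)=\mathcal G_{I_1}(\zeta)+\log(|I_1|/4).$$

Put $\Lambda=c_0+\log(4/|I_1|)$. Since $(1-1/\mu)\beta\le|I_1|\le\beta$, we have $\Lambda=\log(1/\beta)+O(1)$. The function

$$h(\zeta)=\mathcal G_{I_2}(\zeta)-\frac{\gamma_\kappa}\Lambda\int\Gamma(\zeta,\xi)\,d\nu(\xi)$$

vanishes on $I_2$ and equals $(\gamma_\kappa/\Lambda)\mathcal G_{I_1}(\zeta)+O(\beta)$ on $[0,\beta]$. Hence $h-\mathcal G_E$ is $O(\beta)$ on $E$. It is continuous, harmonic off $E$, and bounded at infinity. The maximum principle gives

$$\mathcal G_E(0)=h(0)+O(\beta)=\gamma_\kappa\gamma(t)/\Lambda+O(\beta).\qquad∎$$
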